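\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ker}{\mathcal{N}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mo}{\mathrm{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}

\title[An exact semidefinite program for MOLP]{An exact semidefinite program of output-polynomial size for Multiobjective Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Blanco, Puerto and Ben-Ali showed that the Pareto-optimal extreme points of a Multiobjective Linear Program (MOLP) can be recovered from moment relaxations of some finite order. That order is in general at least exponential in the bit length of the data. We construct an explicit Semidefinite Program (SDP) that encodes exactly these points, at an order that depends only on the combinatorics of the problem. With $m$ constraints and $n$ variables, order $m+n$ always suffices. With two generic objectives and $K$ Pareto-optimal extreme points, order $K+1$ suffices. For any fixed number $k$ of objectives, and with no nondegeneracy assumption, one SDP of order $K+k$ and size $(m+n+K)^{O(k)}$ determines the entire Pareto-optimal set. The last two orders are asymptotically optimal up to a factor of two.
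\end{abstract}

\maketitle

\section{Introduction}

The standard methods for Multiobjective Linear Programming (MOLP) discover the Pareto-optimal set piece by piece. Simplex-type methods move between adjacent extreme points (Yu and Zeleny \cite{YZ}). Objective space methods refine a polyhedral approximation (Benson \cite{Benson}; Ehrgott, L\"ohne and Shao \cite{ELS}). For a fixed number of objectives, B\"okler and Mutzel \cite{BM} proved that the nondominated extreme points can be found in time polynomial in the input and the output, by a sequence of linear programs each of which depends on the previous answers.

Blanco, Puerto and Ben-Ali \cite[Theorem 6]{BPB} showed that Semidefinite Programming (SDP) can instead deliver all the Pareto-optimal extreme points at once. They use $m$ moment relaxations, where $m$ is the number of constraints, of an unspecified finite order $N^*$. The journal version \cite{BPB2} uses a single one. In \cite{BPB} finiteness comes from confining every variable to a grid that contains all basic solutions, and some non-extreme points may be returned as well. The order $N^*$ is at least half the number of grid values of a variable. It can therefore be exponential in the bit length of the data even for two variables and two Pareto-optimal extreme points. General degree bounds for finite semialgebraic sets, such as those of Baldi, Krick and Mourrain \cite{BKM}, cannot remove this dependence, which is already present in the degrees of the equations. Other semidefinite approaches (Gorissen and den Hertog \cite{GH}; Magron, Henrion and Lasserre \cite{MHL}) approximate the Pareto front.

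The goal of this paper is an exact SDP whose size is governed by the size of the answer. Consider a MOLP with real data, a bounded feasible region, $n$ variables, $k$ objectives and $K$ Pareto-optimal extreme points. Let $\delta$ be the largest dimension of a set of Pareto-optimal solutions with a common objective vector; generically $\delta=0$. We prove the following.
\begin{enumerate}
\item One SDP of order $m+n$ always yields the Pareto-optimal extreme points and no other point.
\item For fixed $k$ and $\delta$, the same is achieved by one SDP of size polynomial in $m$, $n$ and $K$. If $\delta=0$, order $K+1$ suffices for $k=2$ and order $2K+1$ for $k=3$.
\item For fixed $k$ and arbitrary $\delta$, one SDP of order $K+k$ and size $(m+n+K)^{O(k)}$ determines the entire Pareto-optimal set.
\item An order of about $K/2$ is necessary in the worst case, and a rank test detects exactness when $K$ is unknown.
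\end{enumerate}
The programs are written down directly from the data, with no preliminary optimization. To our knowledge they are the first exact moment relaxations of MOLP of output-polynomial size. The results concern order and size: we do not claim an algorithm faster than that of \cite{BM}.

We take moments of high degree only in a few linear functions of the decision variables, and we replace the grid by multipliers that certify extremality. Exactness is then derived from the rational barycentric coordinates of Wachspress \cite{Wach} and Warren \cite{Warren}. The closest use of this tool that we know is by Tawarmalani \cite{Taw}, who builds finite hierarchies for disjoint bilinear programs from barycentric coordinates. There the coordinates are computed by the double description method and enter the relaxation, whereas here they occur only in the proof. Kellner and Theobald \cite{KT} proved finite convergence, under additional hypotheses, of a semidefinite hierarchy for a related bilinear formulation of polytope containment. Multiplying constraints together is a standard device \cite{SA}, and the extraction of points from a moment matrix of maximum rank is taken from \cite{HL,LLR}.

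Section \ref{s:molp} sets the notation and collects the polyhedral facts. Section \ref{s:sys} gives the polynomial system and the barycentric identity. Section \ref{s:sdp} contains the SDP, the main theorem, its consequences and an example. The last section draws some conclusions.

\section{Multiobjective linear programs and their images}\label{s:molp}

We consider the problem
\begin{equation}\label{molp}\tag{MOLP}
v\text{-}\min\ Cx\qquad\text{s.t.}\quad x\in P:=\{x\in\R^n: Ax\ge b,\ x\ge0\},
\end{equation}
where $C\in\R^{k\times n}$, $A\in\R^{m\times n}$, $b\in\R^m$ and $P\neq\emptyset$. Put $N=m+n$, and let $z_1(x),\dots,z_N(x)$ be the entries of $Ax-b$ and of $x$. A point $x\in P$ is \emph{Pareto-optimal} if no $x'\in P$ has $Cx'\le Cx$ and $Cx'\ne Cx$.

\begin{lem}[Isermann \cite{Iser}]\label{l:iser}
A point $x\in P$ is Pareto-optimal if and only if it minimizes $\lambda^\top Cx$ over $P$ for some $\lambda\in\R^k$ with all entries positive.
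\end{lem}

We observe $P$ through a matrix $\Pi\in\R^{q\times n}$, $q\geq1$, such that $C=D\Pi$ for some matrix $D$. Put
$$Y=\Pi P,\qquad U=CP+\R^k_+ .$$
We always assume that $Y$ contains no line, as is the case if $P$ is bounded or $\Pi=I$. A point $y=\Pi x$, $x\in P$, is \emph{efficient} if $x$ is Pareto-optimal; this depends only on $y$. A nonempty face of $Y$ is efficient if all its points are. By Lemma \ref{l:iser}, the smallest face containing an efficient point is efficient. Our aim is to compute
$$V=\{\text{efficient vertices of }Y\}.$$
The following notion will control the order of the SDP.

\begin{defi}
Let $\G$ be a finite set of nonconstant affine functions on $\R^q$ that are nonnegative on $Y$, and let $Z=\{y: g(y)\ge0\text{ for all } g\in\G\}$. We call $\G$ a \emph{frame} if one of the following holds.
\begin{itemize}
\item[(A)] $Z=Y$.
\item[(B)] $P$ is bounded, $D=(I_k\ \ 0)$, every efficient face of $Y$ is a face of $Z$, and every facet of $U$ has a defining inequality $\gamma\ge0$ with $\gamma(Dy)\in\G$.
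\end{itemize}
\end{defi}

Frames are used only in the analysis and are never computed. For bounded $P$, let $K$ be the number of Pareto-optimal extreme points, and let $K_0\le K$ and $F$ be the numbers of vertices and facets of $U$. Let $\delta$ be the largest dimension of $\{x'\in P:Cx'=Cx\}$ over all Pareto-optimal $x$.

For $k\ge2$, adding to $U$ its facet at infinity gives a projective image of a $k$-polytope with $K_0+k$ vertices and $F+1$ facets. The upper bound theorem \cite{McM} implies that, for fixed $q$, a polytope in $\R^q$ with $K$ vertices has $O(K^{\lfloor q/2\rfloor})$ faces. Together with Euler's formula this gives
\begin{equation}\label{e:F}
F=K_0+1\ \ (k=2),\qquad F\le 2K_0+1\ \ (k=3),\qquad F=O(K_0^{\lfloor k/2\rfloor})\ \ (k\text{ fixed}).
\end{equation}

\begin{lem}\label{l:frames}
\begin{enumerate}
\item If $\Pi=I$, then $V$ is the set of Pareto-optimal extreme points, and there is a frame with at most $N$ elements.
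\item If $P$ is bounded and $\Pi=C$, then $V$ is the vertex set of $U$, and there is a frame with $F$ elements.
\item Let $P$ be bounded, $q=k+\delta$ and $\Pi=\binom{C}{W}$, where $W\in\R^{\delta\times n}$ lies outside a certain proper algebraic subset (so $\Pi=C$ if $\delta=0$). Then each $v\in V$ has a unique preimage in $P$, and these preimages are exactly the Pareto-optimal extreme points. For fixed $q$ there is a frame with $O(K^{\lfloor q/2\rfloor})$ elements.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The nonconstant $z_j$ satisfy (A).

(2) Take the facet inequalities of $U$, so that $Z=U$. A positive weight vector has the same minimizers on $Y$ and on $U$. By Lemma \ref{l:iser}, every efficient face of $Y$ is therefore a face of $U$, and (B) holds. Conversely, a vertex of $U$ lies in $Y$, and it is efficient and extreme there.

(3) Let $H$ be a face of $P$ consisting of Pareto-optimal points. Its direction space meets $\ker C$ in dimension at most $\delta$, as one sees at a relative interior point. There are finitely many such $H$, so for generic $W$ the map $\Pi$ is injective on each of them. The preimage in $P$ of $v\in V$ is such a face, hence a single Pareto-optimal extreme point. Conversely, a Pareto-optimal extreme point is a vertex of the optimal face of some $\lambda>0$. That face is mapped isomorphically onto an efficient face of $Y$, so the point is mapped into $V$. In particular $|V|=K$.

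For each efficient face $H$ of $Y$, choose at most $q$ nonconstant affine functions, nonnegative on $Y$, whose common zero set is $\aff H$. Let $\G$ consist of all these functions and the $F$ functions $\gamma(Dy)$. Then $Z\cap\aff H$ is a face of $Z$ containing $H$. Each facet $H'$ of $H$ is efficient, and one of the functions chosen for $H'$ does not vanish on $\aff H$, so it defines $H'$ as a facet of $H$. Hence $Z\cap \aff H=H$, and (B) holds. The efficient faces of $Y$ are faces of $\conv V$, so the bound on $|\G|$ follows from the upper bound theorem and \eqref{e:F}.
\end{proof}

For generic $C$ one has $\delta=0$. Indeed, such a $C$ has rank $\min(k,\dim H)$ on the direction space of every face $H$ of $P$. If $H$ consists of Pareto-optimal points, this rank is less than $k$ by Lemma \ref{l:iser}, so $C$ is injective on $H$.

\section{A bilinear system encoding the Pareto-optimal extreme points}\label{s:sys}

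Besides $y\in\R^q$ and $x\in\R^n$ we use multipliers $\xi=(\lambda,u,\nu,w^0,\dots,w^q)$, where $\lambda\in\R^k$, $\nu\in\R^q$ and $u,w^i\in\R^m$. Write $\nu^0=\nu$ and $\nu^i=\nu+e_i$ for $i=1,\dots,q$, where $e_i$ is the $i$-th unit vector. Consider the system
\begin{equation}\label{sys}\tag{Sys}
\begin{aligned}
&y=\Pi x,\qquad Ax\ge b,\qquad x\ge0,\\
&\lambda\ge\one,\qquad u\ge0,\qquad A^\top u\le C^\top\lambda,\qquad b^\top u=\lambda^\top Dy,\\
&w^i\ge0,\qquad A^\top w^i\le\Pi^\top\nu^i,\qquad b^\top w^i=(\nu^i)^\top y\qquad(i=0,\dots,q).
\end{aligned}
\end{equation}

\begin{theo}\label{t:sys}
The projection of the solution set of \eqref{sys} onto the $y$ variables is $V$.
\end{theo}

\begin{proof}
By linear programming duality, $y$ extends to a solution if and only if three conditions hold: $y\in Y$; $y$ minimizes $\lambda^\top Dy$ over $Y$ for some $\lambda\ge\one$; and, for some $\nu$, $y$ minimizes each of $\nu^0,\dots,\nu^q$ over $Y$. By Lemma \ref{l:iser} the second condition is efficiency. The third makes every $e_i=\nu^i-\nu^0$ constant on the smallest face containing $y$, so $y$ is a vertex. Conversely, the linear functions minimized at a vertex form a cone with nonempty interior, and a large multiple of an interior point serves as $\nu$.
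\end{proof}

The solution set of \eqref{sys} is unbounded in $\xi$, so convergence theorems for finite or compact sets do not apply. We use two polynomial identities instead.

Write the inequalities in the last two lines of \eqref{sys} as $s_1(\xi)\ge0,\dots,s_M(\xi)\ge0$, where $M=k+(q+2)N$. The \emph{gap polynomials} are $b^\top u-\lambda^\top Dy$ and $b^\top w^i-(\nu^i)^\top y$. Let $\Cone$ be the convex cone generated by $1,s_1,\dots,s_M$, the gap polynomials and their negatives, where negatives are taken of the gap polynomials only. For a nonempty polyhedron $X$, let $\widehat X$ be the closed cone generated by $\{1\}\times X$. By a \emph{triple} $(X,\eta,\omega)$ we mean one of
$$(Y,\,y,\,\nu^i)\quad(i=0,\dots,q)\qquad\text{or}\qquad(U,\,Dy,\,\lambda).$$

\begin{lem}\label{l:cone}
For every triple and every $(\alpha,v)\in\widehat X$, the polynomial $\omega^\top(v-\alpha\eta)$ belongs to $\Cone$.
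\end{lem}

\begin{proof}
If $X=Y$, then $v=\Pi\bar x$ for some $\bar x\ge0$ with $A\bar x\ge\alpha b$, and
$$(\nu^i)^\top(v-\alpha y)=(\Pi^\top\nu^i-A^\top w^i)^\top\bar x+(w^i)^\top(A\bar x-\alpha b)+\alpha\big(b^\top w^i-(\nu^i)^\top y\big).$$
If $X=U$, then $v=C\bar x+\rho$ with such an $\bar x$ and $\rho\ge0$. The same computation with $\lambda$ and $u$ applies, with the extra term $\lambda^\top\rho=(\lambda-\one)^\top\rho+\one^\top\rho$.
\end{proof}

The second identity is the linear precision of the Wachspress--Warren coordinates \cite{Wach,Warren}. We include a proof because we need it for unbounded polyhedra.

\begin{lem}\label{l:wach}
Let $Q$ be a polyhedron of dimension $d\ge1$ containing no line. Suppose that $Q=\{\eta\in\aff Q:\gamma_1(\eta)\ge0,\dots,\gamma_t(\eta)\ge0\}$, where the affine functions $\gamma_a$ are positive on the relative interior of $Q$. Then there are finitely many vectors $(\alpha_j,v_j)$ that generate the cone $\widehat Q$, and sets $\sigma_j\subseteq\{1,\dots,t\}$ with $|\sigma_j|\le d$, such that
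\begin{equation}\label{e:wach}
\sum_j\Big(\prod_{a\notin\sigma_j}\gamma_a(\eta)\Big)(v_j-\alpha_j\eta)=0\qquad\text{for all }\eta\in\aff Q.
\end{equation}
\end{lem}

\begin{proof}
The cone $\widehat Q$ is pointed and spans a space $E$ of dimension $d+1$. Put $\gamma_0=1$, and regard $\gamma_0,\dots,\gamma_t$ as linear forms on $E$ by homogenization. They generate the dual cone $\widehat Q^*$, which is pointed and full-dimensional. Triangulate $\widehat Q^*$ into simplicial cones generated by some of these forms.

For a maximal cone with index set $\tau$, let $(r_{\tau,a})_{a\in\tau}$ be the basis of $E$ dual to $(\gamma_a)_{a\in\tau}$. Let $\Delta_\tau=|\det(\gamma_a)_{a\in\tau}|$, for a fixed determinant on $E^*$, and write $\gamma_\tau=\prod_{a\in\tau}\gamma_a$. For $\eta$ in the relative interior of $Q$ we have $(1,\eta)=\sum_{a\in\tau}\gamma_a(\eta)r_{\tau,a}$. Hence
\begin{equation}\label{e:tri}
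\Big(\sum_\tau\frac{\Delta_\tau}{\gamma_\tau(\eta)}\Big)(1,\eta)=\sum_\tau\sum_{a\in\tau}\frac{\Delta_\tau r_{\tau,a}}{\gamma_{\tau\setminus a}(\eta)}.
\end{equation}
As a functional on $E^*$, the vector $\Delta_\tau r_{\tau,a}$ is $\phi\mapsto\pm\det((\gamma_c)_{c\in\tau\setminus a},\phi)$, with the sign that makes it positive at $\gamma_a$.

An interior wall $\tau\setminus a$ belongs to two maximal cones, which lie on opposite sides of it. Its two terms in \eqref{e:tri} therefore cancel. For a boundary wall, $\Delta_\tau r_{\tau,a}$ is an inner normal of a facet of $\widehat Q^*$, so it generates an extreme ray of $\widehat Q$. Every facet contains a wall, so every extreme ray occurs.

Call these remaining vectors $(\alpha_j,v_j)$, and let $\sigma_j$ be the corresponding wall without the index $0$. The first coordinate of \eqref{e:tri} shows that the scalar on the left equals $\sum_j\alpha_j/\gamma_{\sigma_j}(\eta)$. The other coordinates then give $\sum_j(v_j-\alpha_j\eta)/\gamma_{\sigma_j}(\eta)=0$. Clearing denominators yields \eqref{e:wach} on a relatively open subset of $\aff Q$, hence on all of $\aff Q$.
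\end{proof}

\section{An exact semidefinite program for Multiobjective Linear Programming}\label{s:sdp}

Let $\R[y]_t$ denote the polynomials in $y$ of degree at most $t$. A polynomial in $(y,x,\xi)$ has \emph{type} $(t_1,t_2,t_3)$ if its degrees in the three groups of variables are at most $t_1,t_2,t_3$. Fix an \emph{order} $r\ge1$. The unknown of our program is a linear functional $L$ on the polynomials of type $(2r+q+1,q,2)$, that is, a vector of moments. The feasibility problem $(\mathrm{SDP}_r)$ consists of $L(1)=1$ and
\begin{align}
L(hp)&=0&&\text{for each equation $h=0$ of \eqref{sys} and $p$ of type }(2r+q,q-1,1),\label{c:eq}\\
L(p^2)&\ge0&&\text{for each $p$ of type }(r,0,1),\label{c:mom}\\
L(\pi s p^2)&\ge0&&\text{for each }p\in\R[y]_r .\label{c:loc}
\end{align}
In \eqref{c:loc}, $s$ ranges over $\{1,s_1,\dots,s_M\}$, and $\pi$ ranges over the products of at most $q$ of the $z_j(x)$. Repetitions and the empty product are allowed.

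Condition \eqref{c:mom} says that a moment matrix with $\binom{r+q}{q}(1+k+q+(q+2)m)$ rows is positive semidefinite. Condition \eqref{c:loc} says the same of $\binom{N+q}{q}(M+1)$ localizing matrices with $\binom{r+q}{q}$ rows each. By the \emph{size} of the program we mean the total number of its variables, equations and matrix entries. It is polynomial in $k$, $\binom{N+q}{q}$ and $\binom{2r+2q+1}{q}$, and in particular it is at most
\begin{equation}\label{e:size}
k^{O(1)}(N+r)^{O(q)}.
\end{equation}
The coefficients are obtained by expanding products of at most $q+1$ constraints. Evaluation at any solution of \eqref{sys} is feasible. We write $\Mo_t(L)=(L(y^{\beta+\beta'}))_{|\beta|,|\beta'|\le t}$ for the moment matrix in $y$ alone.

For the next three lemmas, fix a feasible $L$ and put
$$\Ker=\{p\in\R[y]_r: L(p^2)=0\}.$$
We repeatedly use the fact that a zero of a positive semidefinite quadratic form is orthogonal, for that form, to every vector. By \eqref{c:mom}, $\Ker$ is a linear space and
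\begin{equation}\label{e:K1}
L(pp')=0\qquad\text{for }p\in\Ker\text{ and }p'\text{ of type }(r,0,1).
\end{equation}
If $p\in\Ker$ and $\deg p\le r-2$, then $L(p\cdot y_i^2p)=0$, so $y_ip\in\Ker$. Thus $\Ker$ contains every multiple of degree at most $r-1$ of each of its elements. It follows that
\begin{equation}\label{e:K2}
L(pp')=0\qquad\text{for }p\in\Ker,\ p'\in\R[y],\ \deg(pp')\le2r-1.
\end{equation}
Indeed, we may take $p'$ to be a monomial. If $\deg p'\le r$, this is \eqref{e:K1}. Otherwise write $p'=p_1p_2$ with $\deg p_2=r$, and apply \eqref{e:K1} to $pp_1\in\Ker$ and $p_2$.

The first lemma shows that $L$ respects the valid inequalities of $Y$, although these do not appear in the program.

\begin{lem}\label{l:psd}
Let $g_1,\dots,g_j$, with $0\le j\le q$, be affine functions that are nonnegative on $Y$, and let $\kappa\in\Cone$. Then the form $p\mapsto L(g_1\cdots g_j\,\kappa\,p^2)$ is positive semidefinite on $\R[y]_r$.
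\end{lem}

\begin{proof}
The gap polynomials contribute zero by \eqref{c:eq}, so we may assume that $\kappa\in\{1,s_1,\dots,s_M\}$. The difference $g_i(y)-g_i(\Pi x)$ is a linear combination of the entries of $y-\Pi x$. By \eqref{c:eq} we may replace the factors $g_i(y)$ by $g_i(\Pi x)$ one at a time, since the cofactor always has type $(2r+q,q-1,1)$. By Farkas' lemma, each $g_i(\Pi x)$ is a nonnegative combination of $1,z_1,\dots,z_N$. Now expand the product and use \eqref{c:loc}.
\end{proof}

Fix a frame $\G$ with $|\G|\le r$, and write $g_S=\prod_{g\in S}g$ for $S\subseteq\G$. A linear function minimized at a relative interior point of a face is constant on that face. The second lemma is the counterpart of this fact for $L$.

\begin{lem}\label{l:orth}
Let $S\subseteq\G$ and $f=g_S$. Let $(X,\eta,\omega)$ be a triple, and let $Q$ be a face of $X$ that contains no line, with $1\le\dim Q\le q$. Assume that
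\begin{enumerate}
\item $\aff Q$ is the common zero set of a possibly empty family of affine functions $\ell_i$ with $f\,\ell_i(\eta)\in\Ker$;
\item $Q$ is described as in Lemma \ref{l:wach} by functions $\gamma_1,\dots,\gamma_t$ such that the polynomials $\gamma_a(\eta)$ are distinct members of $S$.
\end{enumerate}
Then $L(f^2\,\omega^\top\theta)=0$ for every vector $\theta$ parallel to $\aff Q$.
\end{lem}

\begin{proof}
Take $(\alpha_j,v_j)$ and $\sigma_j$ from Lemma \ref{l:wach}, and put
$$\Gamma_j=\prod_{a\in\sigma_j}\gamma_a(\eta),\qquad f_j=f/\Gamma_j\in\R[y]_r,\qquad\kappa_j=\omega^\top(v_j-\alpha_j\eta).$$
Since $\widehat Q\subseteq\widehat X$, Lemma \ref{l:cone} gives $\kappa_j\in\Cone$.

Each entry of the left side of \eqref{e:wach} has degree at most $t+1$ and vanishes on $\aff Q$. It is therefore a combination of the $\ell_i$ with polynomial coefficients of degree at most $t$. Multiplying by the other $|S|-t$ factors of $f$, we see that each entry of $R=\sum_jf_j\,(v_j-\alpha_j\eta)$ has the form $\sum_i\ell_i(\eta)p_i$ with $p_i\in\R[y]_r$. By (1) and \eqref{e:K1},
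$$0=L(f\,\omega^\top R)=\sum_jL(\Gamma_j\kappa_jf_j^2).$$
By Lemma \ref{l:psd} each form $p\mapsto L(\Gamma_j\kappa_jp^2)$ is positive semidefinite, so every term of the sum is zero. Pairing $f_j$ with $f$ in this form gives
$$0=L(\Gamma_j\kappa_jf_jf)=L\big(f^2\,\omega^\top(v_j-\alpha_j\eta)\big).$$
The last expression is linear in $(\alpha_j,v_j)$, and $(0,\theta)$ lies in the span of these vectors.
\end{proof}

\begin{lem}\label{l:ker}
If $S\subseteq\G$ and $g_S$ vanishes on $V$, then $g_S\in\Ker$.
\end{lem}

\begin{proof}
We use downward induction on $|S|$. Put $f=g_S$ and $T=\G\setminus S$. The induction hypothesis, which is vacuous if $T=\emptyset$, gives
\begin{equation}\label{e:ind}
fg\in\Ker\qquad\text{for all }g\in T.
\end{equation}
Since $\lambda\ge\one$ is among the constraints, \eqref{c:loc} gives
\begin{equation}\label{e:lam}
L(f^2\lambda^\top\rho)\ge(\one^\top\rho)\,L(f^2)\qquad\text{for all }\rho\in\R^k_+.
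\end{equation}
Let $Y_T=\{y\in Y:g(y)=0\text{ for all } g\in T\}$. We show that $L(f^2)=0$ in three cases.

\smallskip
\emph{Case 1: $f$ vanishes on $Y_T$.} If $Y_T=\emptyset$, put $g_*=1$. Otherwise, by convexity, some $g_*\in S$ vanishes on all of $Y_T$. In both situations Farkas' lemma gives real numbers $c_g$ such that $-g_*+\sum_{g\in T}c_gg$ is nonnegative on $Y$. By \eqref{e:ind} and \eqref{e:K1}, $L(gf^2)=0$ for $g\in T$. Lemma \ref{l:psd} then yields $L(g_*f^2)\le0$. So $f$ is a zero of the positive semidefinite form $p\mapsto L(g_*p^2)$. Pairing it with $f/g_*$ gives $L(f^2)=0$.

\smallskip
If Case 1 fails, there is $\bar y\in Y$ at which the members of $T$ vanish and the members of $S$ are positive. Then $\bar y$ is a relative interior point of the face $Z_T=\{y\in Z:g(y)=0\text{ for all }g\in T\}$ of $Z$. The affine hull of $Z_T$ is the common zero set of $T$, and $S$ describes $Z_T$ within this hull.

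\smallskip
\emph{Case 2: {\rm(A)} holds, or $\bar y$ is efficient.} The smallest face of $Y$ containing $\bar y$ is then a face of $Z$ with $\bar y$ in its relative interior, so it equals $Z_T$.

Suppose that $\dim Z_T\ge1$. Choose $\theta$ parallel to $Z_T$ and $i$ with $\theta_i\ne0$. Apply Lemma \ref{l:orth} to $Q=Z_T$, once with $\omega=\nu^i$ and once with $\omega=\nu^0$. Subtracting the two conclusions gives $\theta_iL(f^2)=0$.

Suppose that $Z_T=\{\bar y\}$. Then $\bar y$ is a vertex of $Y$. It is not in $V$, because $f(\bar y)\ne0$. Hence there is $y'\in Y$ such that $\rho=D(\bar y-y')$ is nonnegative and nonzero. Each $y_i-\bar y_i$ is a linear combination of members of $T$, so $f\cdot(y_i-\bar y_i)\in\Ker$. Using Lemmas \ref{l:cone} and \ref{l:psd}, then \eqref{e:K1}, and then \eqref{e:lam}, we obtain
$$0\le L\big(f^2\lambda^\top(Dy'-Dy)\big)=-L(f^2\lambda^\top\rho)\le-(\one^\top\rho)L(f^2).$$
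Thus $L(f^2)=0$.

\smallskip
\emph{Case 3: {\rm(B)} holds and $\bar y$ is not efficient.} There is a nonzero $\rho\ge0$ with $D\bar y-\rho\in U$, and also $D\bar y+\rho\in U$. So $\rho$ is parallel to the smallest face $Q$ of $U$ containing $D\bar y$. We have $1\le\dim Q\le k\le q$, and $Q$ contains no line because $P$ is bounded. The facet inequalities of $U$ that are tight at $D\bar y$ define $\aff Q$ and give members of $T$. The others describe $Q$ within $\aff Q$ and give distinct members of $S$. Lemma \ref{l:orth} for the triple $(U,Dy,\lambda)$ yields $L(f^2\lambda^\top\rho)=0$, and \eqref{e:lam} gives $L(f^2)=0$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{t:main}
Let $\G$ be a frame and $r\ge|\G|$. The restrictions to $\R[y]_{2r-1}$ of the feasible solutions of $(\mathrm{SDP}_r)$ are exactly the functionals
$$p\mapsto\sum_{v\in V}\mu_v\,p(v),\qquad\mu\ge0,\quad\sum_{v\in V}\mu_v=1.$$
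The weights $\mu_v$ are unique. If $L$ lies in the relative interior of the feasible region, they are all positive and $\rank\Mo_{r-1}(L)=|V|$.
\end{theo}

\begin{proof}
For $v\in V$, let $L_v$ be evaluation at a solution of \eqref{sys} with $y=v$, which exists by Theorem \ref{t:sys}. Convex combinations of the $L_v$ are feasible, so all the stated functionals occur.

Conversely, let $L$ be feasible. For $v\in V$ let $T_v=\{g\in\G:g(v)=0\}$. Since $v$ is a vertex of $Z$, the set $T_v$ spans the affine functions that vanish at $v$. Let $f_v$ be $g_{\G\setminus T_v}$, scaled so that $f_v(v)=1$. Then
\begin{equation}\label{e:deg}
\deg f_v\le|\G|-q\le r-1.
\end{equation}
Also $f_v(v')=0$ for $v'\in V\setminus\{v\}$, since otherwise $T_{v'}\subseteq T_v$, which forces $v=v'$.

Let $J$ be the span of the products $p\,g_S$ of degree at most $2r-1$, where $p\in\R[y]$ and $g_S$ vanishes on $V$. By Lemma \ref{l:ker} and \eqref{e:K2}, $L$ vanishes on $J$. We claim that, for every $S\subseteq\G$,
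$$p\,g_S\in J+\operatorname{span}\{f_v:v\in V\}\qquad\text{whenever }\deg p+|S|\le2r-1.$$
We argue by downward induction on $|S|$. If $g_S$ vanishes on $V$, there is nothing to prove. Otherwise $T=\G\setminus S$ contains some $T_v$. Write $p=p(v)+\sum_{g\in T_v}g\,p_g$ with $\deg p_g\le\deg p-1$. The induction hypothesis covers the terms $p_g\,g_{S\cup\{g\}}$, so it remains to treat $g_S$ itself. If $T=T_v$, then $g_S$ is a scalar multiple of $f_v$. If $T\ne T_v$, then $T$ spans all affine functions, so $1=\sum_{g\in T}c_gg$. Hence $g_S=\sum_{g\in T}c_g\,g_{S\cup\{g\}}$, and the induction hypothesis applies because $|S|+1\le r\le2r-1$. This proves the claim.

Take $S=\emptyset$ and evaluate at the points of $V$. We find that $p-\sum_vp(v)f_v\in J$ for every $p\in\R[y]_{2r-1}$. Thus $L(p)=\sum_v\mu_vp(v)$, and necessarily $\mu_v=L(f_v)$. The choices $p=f_v^2$ and $p=1$ give $\mu_v\ge0$ and $\sum_v\mu_v=1$.

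If $L$ is a relative interior point, then for each $v\in V$ we can write
\begin{equation}\label{e:ri}
L=\varepsilon L_v+(1-\varepsilon)L'\qquad\text{with $L'$ feasible and }0<\varepsilon<1.
\end{equation}
Hence $\mu_v>0$. Finally, $\Mo_{r-1}(L)=E\operatorname{diag}(\mu)E^\top$, where $E=(v^\beta)_{|\beta|\le r-1,\,v\in V}$. The polynomials $f_v$ show that $E$ has full column rank.
\end{proof}

The points are read from a relative interior solution $L$ in the usual way \cite{HL,LLR}. Choose a set $B$ of $|V|$ monomials that indexes a nonsingular principal submatrix $H_0$ of $\Mo_{r-1}(L)$. Put $H_i=(L(y_ipp'))_{p,p'\in B}$, and let $E_B$ consist of the rows of $E$ indexed by $B$. Then
$$H_iH_0^{-1}=E_B\operatorname{diag}(v_i)_{v\in V}E_B^{-1}.$$
So $V$ is the set of joint eigenvalues of these $q$ commuting matrices. Preimages come from the same solution. Let $p\in\R[y]_{r-1}$ equal $1$ at $v$ and $0$ on the rest of $V$, and put $x^v=L(p^2x)/L(p^2)$. Then $x^v\in P$ by \eqref{c:loc}, and $\Pi x^v=L(p^2y)/L(p^2)=v$ by \eqref{c:eq}.

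Combining this with Lemma \ref{l:frames} and the size bounds gives the following.

\begin{cor}\label{c:main}
Any relative interior solution of the single program $(\mathrm{SDP}_r)$ yields:
\begin{enumerate}
\item for $\Pi=I$ and $r=m+n$, exactly the Pareto-optimal extreme points of \eqref{molp}. The size is $k^{O(1)}2^{O(m+n)}$, and $P$ may be unbounded.
\item for $P$ bounded, $\Pi=C$ and $r=F$, exactly the vertices of $U$, each with a Pareto-optimal preimage. If $\delta=0$, these preimages are exactly the Pareto-optimal extreme points. Here $r\le K+1$ if $k=2$, and $r\le2K+1$ if $k=3$.
\item for $P$ bounded, $k$ and $\delta$ fixed, $\Pi$ as in Lemma \ref{l:frames}(3) and a suitable $r=O(K^{\lfloor(k+\delta)/2\rfloor})$, exactly the Pareto-optimal extreme points. The size is polynomial in $m$, $n$ and $K$.
\end{enumerate}
\end{cor}

Without a bound on $\delta$, listing the Pareto-optimal extreme points includes the vertex enumeration of an arbitrary polytope (take $C=0$). The Pareto-optimal set itself can nevertheless be described at an order linear in $K_0$, whatever $\delta$ is. For this we use the dual polyhedron of Heyde and L\"ohne \cite{HeL}.

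Let $P$ be bounded and $k\ge2$. The \emph{auxiliary problem} is the instance of \eqref{molp} with a single zero objective and with
\begin{align*}
P'&=\{(\lambda,u,\zeta)\in\R^{k+m+1}_+:\ \one^\top\lambda=1,\ A^\top u\le C^\top\lambda\},\\
\Pi'(\lambda,u,\zeta)&=(\lambda_1,\dots,\lambda_{k-1},\,b^\top u-\zeta).
\end{align*}
We write the points of $Y'=\Pi'P'$ as $(\lambda,\psi)$, where $\lambda_k=1-\lambda_1-\dots-\lambda_{k-1}$.

\begin{theo}\label{t:all}
Let $P$ be bounded and $k\ge2$. For every $r\ge K_0+k$, any relative interior solution of the program $(\mathrm{SDP}_r)$ of the auxiliary problem yields exactly the vertex set $V'$ of $Y'$. This program has size $(m+n+r)^{O(k)}$. A point $x\in P$ is Pareto-optimal for \eqref{molp} if and only if all entries of
$$\sum_{(\lambda,\psi)\in V':\ \lambda^\top Cx=\psi}\lambda$$
are positive.
\end{theo}

\begin{proof}
Let $\varphi(\lambda)=\min_{x\in P}\lambda^\top Cx$. By duality, $Y'=\{(\lambda,\psi):\lambda\ge0,\ \psi\le\varphi(\lambda)\}$. For $\lambda\geq0$, $\varphi(\lambda)$ is the minimum of $\lambda^\top v$ over the $K_0$ vertices $v$ of $U$. So $Y'$ contains no line and has a frame of kind (A) with $K_0+k$ elements. All its points are efficient for the zero objective. Theorem \ref{t:main} and \eqref{e:size} give the first two assertions.

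Every vertex of $Y'$ has $\psi=\varphi(\lambda)$. Hence $x$ is optimal for each weight in the displayed sum, and so for the sum itself. If the sum is positive, $x$ is Pareto-optimal. Conversely, let $x$ be optimal for some $\bar\lambda>0$ with $\one^\top\bar\lambda=1$. The inequality $\psi\le\lambda^\top Cx$ is valid on $Y'$ and defines a bounded face that contains $(\bar\lambda,\varphi(\bar\lambda))$. So $\bar\lambda$ is a convex combination of the weights in the sum, and the sum is positive.
\end{proof}

These orders depend on the output, which is not known in advance. One may increase $r$ until the following test succeeds. We use the flat extension theorem of Curto and Fialkow \cite{CF} (see also \cite{Laurent}): if $\Mo_t(L)\succeq0$ and $\rank\Mo_t(L)=\rank\Mo_{t-1}(L)$, then on $\R[y]_{2t}$ the functional $L$ is given by a positive measure with exactly $\rank\Mo_t(L)$ atoms.

\begin{theo}\label{t:stop}
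Let $r\ge1$ be arbitrary, and let $L$ be a relative interior solution of $(\mathrm{SDP}_r)$. If $\rank\Mo_t(L)=\rank\Mo_{t-1}(L)$ for some $1\le t\le r$, then the set of atoms is exactly $V$. If $r>|\G|$ for some frame $\G$, the condition holds with $t=r-1$.
\end{theo}

\begin{proof}
The number of atoms equals $\rank\Mo_{t-1}(L)$. So for each atom $a$ there is $p_a\in\R[y]_{t-1}$ that equals $1$ at $a$ and $0$ at the other atoms. The polynomials $p_a\cdot(y_i-a_i)$ and $1-\sum_ap_a$ have degree at most $t$ and vanish at all atoms, so they lie in $\Ker$.

Put $(x^a,\xi^a)=L(p_a^2\,(x,\xi))/L(p_a^2)$. The point $(a,x^a,\xi^a)$ satisfies the inequalities of \eqref{sys} by \eqref{c:loc}. It satisfies each equation $h=0$ because $L(p_a^2h)=0$, and \eqref{e:K1} allows us to replace $y$ by $a$ in $h$. By Theorem \ref{t:sys}, $a\in V$.

Conversely, let $v\in V$. By \eqref{e:ri}, every element of $\Ker$ vanishes at $v$. So $p_a(v)\ne0$ for some atom $a$, and then $v=a$. The last assertion follows from Theorem \ref{t:main}, since \eqref{e:deg} now gives $\deg f_v\le r-2$.
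\end{proof}

Extraction from $\Mo_t(L)$ requires its rank to equal the number of points. The next result shows that, in this sense, the orders $K+1$ in Corollary \ref{c:main}(2) and $K_0+k$ in Theorem \ref{t:all} are asymptotically optimal up to a factor of two.

\begin{prop}
For all $k\ge2$ and $K\ge3$ there is an instance with $n=2$, $\delta=0$ and $K_0=K$ that has the following properties. For $\Pi=C$, the moment matrix of order $t$ of a measure on $V$ can have rank $|V|$ only if $t\ge(K-1)/2$. For the auxiliary problem, that of a measure on $V'$ can have rank $|V'|$ only if $t\ge(K-2)/2$.
\end{prop}

\begin{proof}
Let $P=\conv\{(K-j,j^2):j=0,\dots,K-1\}$ and $Cx=(x_1,x_2,0,\dots,0)$. All $K$ listed points are Pareto-optimal extreme points. Full rank requires that $\R[y]_t$ interpolate every function on the set in question. On $V$, an element of $\R[y]_t$ is a polynomial of degree at most $2t$ in $j$, so $2t+1\ge K$.

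The set $V'$ contains the breakpoints of $\varphi$ on the edge $\lambda_1+\lambda_2=1$ of the simplex of weights. These are
$$\lambda=\frac{(2j-1,1,0,\dots,0)}{2j},\qquad\psi=\frac{(2j-1)(K-j)+j^2}{2j},\qquad j=1,\dots,K-1.$$
On these points an element of $\R[y]_t$ is a linear combination of $j^{-t},\dots,j^t$, so $2t+1\ge K-1$.
\end{proof}

We close the section with the instance from \cite{ELS} that is treated in \cite{BPB}.

\begin{ex}
Let $C=\Pi=I_2$, and let $P$ be given by $2x_1+x_2\ge4$, $x_1+x_2\ge3$, $x_1+2x_2\ge4$ and $0\le x_1,x_2\le5$. The facets of $U$ give the frame
$$g_1=y_1,\quad g_2=2y_1+y_2-4,\quad g_3=y_1+y_2-3,\quad g_4=y_1+2y_2-4,\quad g_5=y_2.$$
The vertices of $U$ are $v^1=(0,4)$, $v^2=(1,2)$, $v^3=(2,1)$ and $v^4=(4,0)$. For $Q=U$, identity \eqref{e:wach} divided by $f=g_1\cdots g_5$ reads
$$\frac{e_2}{g_1}+\sum_{j=1}^4\frac{v^j-y}{g_jg_{j+1}}+\frac{e_1}{g_5}=0.$$
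Multiplying by $f^2\lambda^\top$ gives six polynomials with sum zero, and a feasible $L$ is nonnegative on each of them. This is the first step of the induction in Lemma \ref{l:ker}, and it gives $L(f^2)=0$.

By Theorem \ref{t:main}, at any relative interior solution of $(\mathrm{SDP}_5)$ the $15\times15$ matrix $\Mo_4(L)$ has rank $4$ and yields $v^1,\dots,v^4$. For these small integer data, \cite{BPB} uses three programs of order $4$. After a small rational perturbation of $A$ and $b$, however, the grid of \cite{BPB} and hence its order can become arbitrarily large. Order $5$ remains exact here under every sufficiently small real perturbation of $A$ and $b$.
\end{ex}

\section{Conclusions}

The order at which a moment relaxation solves a MOLP need not depend on the numerical size of the data. One explicit SDP of order $m+n$ encodes exactly the Pareto-optimal extreme points. For a fixed number of objectives, one SDP of output-polynomial size determines the entire Pareto-optimal set. When $\delta$ is also bounded, one such SDP lists the extreme points of that set.

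The solutions we need are those of maximum rank. Interior point methods applied to a self-dual embedding approach solutions of this kind \cite{KRT,LLR}. Our programs, like those of \cite{BPB}, are not strictly feasible at the orders where they are exact, and we have not bounded the precision needed to extract the points from an approximate solution. Such a bound would be needed to turn the size estimates into running times in the bit model.

\end{document}
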